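# Faster Enforcement of BAC^∅ for Weighted CSPs, with Tight Black-Box Bounds for Its Maintenance at Fixed Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds arc consistency combined with $\varnothing$-inverse consistency (BAC$^\varnothing$) provides lower bounds and pruning for weighted CSPs whose domains are too large to store data for each value. Consider $n$ variables with interval domains of size at most $d$, and $e$ cost functions of maximum arity $r\ge2$ that can be evaluated in unit time. Zytnicki, Gaspin, de Givry, and Schiex enforce BAC$^\varnothing$ in $O(n+er)$ words, with a time bound whose leading term is $er^2d^{r+1}$. We compute the same closure, in the same space, in deterministic time
$$O\left(er^2d^r\,\frac{\log d}{\log\log d}+er^2d\log n\right).$$
No property of the cost functions is required. This bound also covers the total work of maintaining the closure along any sequence of bound deletions.

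For this maintenance problem, at fixed arity and with black-box cost functions, we determine the optimal trade-off with memory. With $\Theta(s)$ bits per cost function, where $s$ is at least the word size, $\Theta(ed^r(1+\log d/\log s))$ evaluations are necessary and sufficient in the worst case. The lower bound is unconditional and applies to randomized algorithms.

## 1. Introduction

A Weighted Constraint Satisfaction Problem (WCSP) asks for an assignment that minimizes a sum of local cost functions. Exact solvers explore a search tree and, at each node, use a local consistency to raise a lower bound and to remove values. The usual soft arc consistencies (Larrosa & Schiex, 2004; Cooper et al., 2010) store a cost for every value. This is prohibitive when values are, for instance, positions in a genome.

For such problems, Zytnicki, Gaspin, de Givry, and Schiex (2009) introduced two consistencies that need only $O(n+er)$ words. The first, BAC, is enforced in time $O(er^2d^r)$, but it does not raise the lower bound. The second, BAC$^\varnothing$, also adds the minimum of each cost function to the lower bound. The proof of their Proposition 4.2 gives it a running time of
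$$O\big(er^2d^{r+1}+\min\{k,nd\}\,n\big),$$
where $k$ is the forbidden cost. They state this bound as $O(n^2r^2d^{r+1})$. The extra factor $d$ comes from recomputing the minimum of a cost function after each deletion. They remove it for some classes of binary functions, such as semi-convex ones. We know of no later improvement for arbitrary cost functions.

We replace this factor $d$ by $\log d/\log\log d$, for all cost functions and within the same $O(n+er)$ words. The additive term becomes $O(er^2d\log n)$, which is absorbed as soon as $\log n\le d^{r-1}$. The main tool is a data structure that follows the minimum of an $r$-dimensional read-only array over a shrinking box, and keeps only $O(r\log d)$ bits between deletions. At fixed arity, allowing $O(s)$ bits per cost function reduces the factor to $O(1+\log d/\log s)$.

A solver must also restore consistency after each branching decision, and our bounds hold for the total work along a branch. In that setting, for fixed arity and black-box cost functions, we prove that our number of evaluations is optimal up to a constant factor, for every $s$ at least the word size. For a single enforcement in $O(n+er)$ words, we do not prove that the remaining logarithmic factor is necessary.

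## 2. Definitions and Notations

This section recalls BAC$^\varnothing$ and fixes the model of computation. Logarithms are in base 2, and intervals are sets of integers.

### 2.1 Weighted Constraint Networks

A *weighted constraint network* (WCN) has variables $x_1,\dots,x_n$ with interval domains $D(x_i)\subseteq[0,d)$, a forbidden cost $k$ (a positive integer or $\infty$), a constant cost $w_\varnothing$, and $e$ cost functions. A cost function $w_S$ gives a cost in $[0,k]$ to each assignment of its scope $S$. The maximum size of a scope is $r$. Costs are added by $a\oplus b=\min\{k,a+b\}$. They are subtracted by $a\ominus b=a-b$ if $a<k$, and $k\ominus b=k$. We assume that $r\ge2$, that $d\ge4$, and that each variable occurs in some scope, so that $n\le er$.

A *box* is a product of intervals. The current domains form a box $B$, and $B[i\leftarrow v]$ denotes this box with $D(x_i)$ replaced by $\{v\}$. The *bounds* of $x_i$ are the two ends of $D(x_i)$.

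**Definition 2.1 (Zytnicki et al., 2009)** *A WCN is BAC$^\varnothing$ iff both of the following conditions hold.*

- *Every cost function with a nonempty scope has minimum 0 over $B$.*
- *For every bound $v$ of every variable $x_i$, we have $w_\varnothing\oplus\bigoplus_{S\ni x_i}\min_{B[i\leftarrow v]}w_S<k$.*

The first condition is obtained by *projection*, which subtracts the minimum of $w_S$ from $w_S$ and adds it to $w_\varnothing$. The second is obtained by deleting the bounds that violate it. Applying these operations until none applies gives the same result in every order (Zytnicki et al., 2009, Proposition 4.3). This result is the *closure*. It is *empty* if a domain is wiped out. Otherwise it is described by its box and by the amount projected from each function.

We will work with the original costs, before any projection. For these costs, and with ordinary sums, put
$$m_S(B)=\min_B w_S,\qquad \mathrm{LB}(B)=w_\varnothing+\sum_S m_S(B),$$
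$$\sigma(i,v)=\sum_{S\ni x_i}\big(m_S(B[i\leftarrow v])-m_S(B)\big).$$

**Lemma 2.2** *Repeat the following step. If $\mathrm{LB}(B)\ge k$, fail. Otherwise delete a bound $v$ of some $x_i$ with $\mathrm{LB}(B)+\sigma(i,v)\ge k$, and stop if there is none.*

*This procedure fails iff the closure is empty. If it stops, the closure has box $B$, projected amounts $m_S(B)$ and constant cost $\mathrm{LB}(B)$.*

**Proof:** Perform all possible projections at the start and after each deletion. Since $m_S(B)$ only grows as $B$ shrinks, the total projected from $w_S$ is $m_S(B)$, and the constant cost is $\min\{k,\mathrm{LB}(B)\}$. If it equals $k$, all values get deleted.

Otherwise, the left side of the inequality in Definition 2.1 equals $\min\{k,\mathrm{LB}(B)+\sigma(i,v)\}$. This includes the case where some $m_S(B[i\leftarrow v])=k$, in which both expressions equal $k$. The procedure is therefore one order of application of the operations that define the closure. □

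### 2.2 Enforcing and Maintaining

We use a word RAM whose words have $\omega\ge\log(n+e+d)$ bits and can hold any finite cost. Cost functions are read-only. As in the analysis of Zytnicki et al. (2009), the *evaluation* of a cost function on a tuple takes unit time, and the description of the input is not counted as working space.

**Definition 2.3** *An algorithm* enforces *BAC$^\varnothing$ if it computes the closure. It* maintains *BAC$^\varnothing$ if it then serves requests one at a time, until the closure is empty or the requests end. Each request deletes a current bound of a variable. The algorithm restores the closure after each request. It reports the constant cost of the closure initially and after each request.*

The cost of maintaining is the total over the initial enforcement and all requests. Splitting a domain or assigning a variable amounts to a sequence of requests, so this models one branch of a search tree.

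**Example 2.4** Let $w_{12}(v_1,v_2)=v_1$ on $[0,d)^2$, and delete the lower bound of $x_1$ repeatedly. Each deletion removes every tuple of minimum cost, so remembering the last support does not help. Recomputing the minimum by enumeration takes $\Theta(d^3)$ evaluations in total.

Throughout the paper, the integer $s$ is a memory parameter, and
$$\ell=\lceil\log d\rceil,\qquad s\ge\ell,\qquad \lambda=1+\frac{\log d}{\log s},\qquad \gamma=\lambda+\min\{\log r,\log\ell\}.$$
For fixed $r$ we have $\gamma=O(\lambda)$. For $s=\ell$ and any $r$ we have $\gamma=O(\log d/\log\log d)$.

## 3. Minimum over a Shrinking Interval

We begin with one dimension. Let $q,z\ge1$ be integers, and let $a_0,\dots,a_{m-1}$ be a read-only sequence of costs with $1\le m\le2^z$. Ties are broken by position, so the entries may be treated as distinct. A position is a *record* if its entry is smaller than all later entries. The minimum of a suffix is at its first record, so our aim is to list the records from left to right. Put
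$$\Lambda(z)=1+\left\lceil\frac{z}{\lfloor\log(2qz)\rfloor}\right\rceil,\qquad b=\min\{2^z,q\Lambda(z)\},\qquad L=\left\lceil\frac{z}{\log b}\right\rceil .$$
Then $b\ge2$, and
$$L\log b\le2z,\qquad b/q\le\Lambda(z),\qquad L=O(\Lambda(z)).\tag{1}$$
To see the last estimate, note that $L=1$ if $b=2^z$. Otherwise, with $y=2qz$, we have $b\ge\max\{2,y/(2\log y)\}$, and hence $\log b=\Omega(\log y)$.

Consider the implicit $b$-ary tree whose nodes of height $j\in[0,L]$ are the nonempty sets $[ib^j,(i+1)b^j)\cap[0,m)$. A node is *live* if it contains a record, and *dead* otherwise. The last node of each height is live, and it is the only one that can have fewer than $b^j$ positions. We write $v^+$ for the next live node of the same height as $v$. It exists unless $v$ is the last node of its height. A *run* of $v$ is a maximal sequence of consecutive live children of $v$.

We use two facts.

- **(a)** A node is live iff its minimum is smaller than every entry to its right.
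- **(b)** If $v$ is an internal node and $v^+$ exists, the smallest entry to the right of $v$ is the minimum of $v^+$, and it lies in the first live child of $v^+$.

Fact (a) follows from the definition of a record. Fact (b) holds because the position of that smallest entry is the first record to the right of $v$.

A *scan* of $v$ first reads $v^+$, if it exists. By (b), this gives the smallest entry to the right of $v$ and the first live child of $v^+$. The scan then reads $v$ from right to left with a running minimum. By (a), it learns which children of $v$ are live.

Using a circular buffer of $q+1$ runs, the scan retains the first $q$ runs that have not yet been visited, or all of them if fewer remain. It also retains the first live node $c^*$ that follows these runs. This node is a child of $v$, or is the first live child of $v^+$, or does not exist. Algorithm 1, called on the root, uses scans to traverse the live nodes.

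---
**Algorithm 1:** Listing the records.
```
Procedure Visit(v)                                     [ v is live ]
  if v is a leaf then
      output its position; wait until resumed; return
  repeat
      scan v, retaining the next (at most) q runs and the node c*
      foreach child c in these runs, from left to right do Visit(c)
  until c* is not a child of v
```
---

**Lemma 3.1** *Algorithm 1 lists the records in increasing order with $O(m\Lambda(z))$ reads, and $O(z)$ other steps per read in total. It keeps $O(qz)$ bits while waiting, and uses $O(1)$ more words while running.*

**Proof:** Suppose that $v$ and $v^+$ are known. For each retained child $c$, the node $c^+$ is the next child in its run, the first child of the next retained run, or $c^*$. So $c$ and $c^+$ are known when $c$ is visited. By induction from the root, the algorithm visits exactly the live nodes, from left to right.

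Regarding space, the stack frame of $v$ contains the ends of the retained runs, the current child, and $c^*$. Each is stored as a child number in $[0,b)$. A flag tells whether $c^*$ is a child of $v$, is a child of $v^+$, or is absent. The frame contains no cost and no absolute position. When $v$ and $v^+$ are needed, they are recomputed in $O(L)$ steps by following the frames from the root. A frame takes $O(q\log b)$ bits, so the stack takes $O(qz)$ bits by (1).

Regarding time, suppose that the live internal node $v$ has $\rho$ runs and $\delta(v)$ dead children. Since $\rho-1\le\delta(v)$, it is scanned $\lceil\rho/q\rceil\le1+\delta(v)/q$ times. A scan makes at most $2|v|$ reads, because $|v^+|\le|v|$. The sizes of the internal nodes sum to at most $mL$.

A dead child $c$ of $v$ is not the last node of its height, so $|v|\le b|c|$. Moreover, the dead children of live nodes, over all heights, are pairwise disjoint, because a dead node has no live descendant. Therefore $\sum_v|v|\delta(v)\le bm$. The number of reads is at most $2m(L+b/q)$, which is $O(m\Lambda(z))$ by (1).

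Each visit of a child can be charged to a read in the scan that retained it. Since $L\le z$, the other work is $O(z)$ per read. □

**Corollary 3.2** *Let an interval of positions shrink from both ends, starting from $[0,m)$. After each change that leaves it nonempty, one can return at most two of its positions, one of which holds its minimum. This takes $O(m\Lambda(z))$ reads in total, and $O(z)$ other steps per read and per change. Only $O(qz)$ bits are kept between changes.*

**Proof:** Split the interval into two halves. As long as the current interval meets both, it consists of a suffix of the left half and a prefix of the right half. Run Algorithm 1 on the left half, and on the right half reversed. After each change, advance each copy to its first record that has not been deleted, and return these two positions.

When the current interval misses one half, start again on the current interval. Intervals of length 1 need no structure. Each restart multiplies the length by at most $2/3$, so the lengths sum to at most $3m$. □

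## 4. Minimum over a Shrinking Box

We now consider one cost function $w$ of arity $r\ge2$, on a box $B=I_1\times\dots\times I_r$ subject to bound deletions. Corollary 3.2 cannot be applied directly to the minima of the slices of $B$, because a deletion in another coordinate changes these minima. We therefore round the other coordinates inward to a coarse grid, so that they seldom change. The tuples missed by this rounding are close to the boundary in two coordinates, and there are few enough of them to enumerate.

### 4.1 Grids and Levels

We may assume that $s\le d$, since replacing a larger $s$ by $d$ changes $\lambda$ by a factor of at most 2. Put
$$q=\lceil s/\ell\rceil,\qquad \ell_t=\lfloor\ell/2^t\rfloor,\qquad g_t=2^{\ell-\ell_t}.$$
Then $g_0=1$, $g_1\ge\sqrt d$, and $g_t$ divides $g_{t+1}$. From $2\ell_{t+1}\ge\ell_t-1$ and $2^\ell<2d$, we get
$$g_t<2d,\qquad g_{t+1}^2\le4d\,g_t.\tag{2}$$
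Let $T$ be the least $t\ge1$ such that $2^{r\ell_t}\le q$. Note that $\ell_t\ge1$ for $t<T$.

A *$t$-block* is an interval $[ig_t,(i+1)g_t)\subseteq[0,2^\ell)$. A *$t$-cell* is a product of $r$ such blocks, and is named by $r\ell_t$ bits. Let $I_i^t$ be the union of the $t$-blocks contained in $I_i$, and let $B^t=\prod_iI_i^t$. Thus $B=B^0\supseteq B^1\supseteq\cdots$, and $I_i^{t+1}$ can change only when $I_i^t$ does.

The structure has levels $0,\dots,T$ and keeps the following invariant.

> If $B^t\ne\varnothing$, level $t$ stores a $t$-cell $C_t\subseteq B^t$ that contains a minimizer of $w$ over $B^t$.

In particular, $C_0$ is a minimizer over $B$.

Level $T$ stores a table with one minimizing tuple for each $T$-cell of the initial box. It obtains $C_T$ by evaluating the stored tuples of the cells that remain in $B^T$.

For $t<T$, let $E_i=I_i^t\setminus I_i^{t+1}$, so that $|E_i|<2g_{t+1}$. Classifying the tuples of $B^t$ by how many of their coordinates lie in the sets $E_i$ gives
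$$B^t=B^{t+1}\ \cup\ \bigcup_iF_i\ \cup\ \bigcup_{i<j}G_{ij},\tag{3}$$
where, up to the order of the coordinates,
$$F_i=E_i\times\prod_{j\ne i}I_j^{t+1},\qquad G_{ij}=E_i\times E_j\times\prod_{h\ne i,j}I_h^t .$$

A *phase* of level $t$ is a maximal period during which no interval $I_j^{t+1}$ changes. During a phase, $E_i$ consists of at most two intervals, each of which can only shrink. They lie on the two sides of $I_i^{t+1}$. If $I_i^{t+1}$ is empty, there is the single interval $I_i^t$.

For a $t$-block $\beta\subseteq E_i$, we call $\beta\times\prod_{j\ne i}I_j^{t+1}$ a *slab*. A slab stays the same throughout the phase, and so does its minimum cost. For each interval of each $E_i$ with $F_i\neq\varnothing$, we can therefore apply Corollary 3.2, with $z=\ell_t$, to the sequence of slab minima. This sequence is not stored. One of its entries is read by enumerating the slab.

Algorithm 2 is run at initialization, when every box counts as changed, and after each deletion.

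---
**Algorithm 2:** Updating the minimum of a cost function.
```
if B^T changed and is nonempty then recompute C_T from the table
for t = T-1 down to 0 do
    if B^t changed and is nonempty then
        if a phase of level t begins then
            create the interval structures of level t afresh
        else
            shrink their intervals
        enumerate  C_(t+1), if B^(t+1) is nonempty,
                   the slabs returned by the interval structures,
                   and all the sets G_ij
        C_t <- the t-cell of a cheapest enumerated tuple
```
---

All enumerated tuples lie in $B^t$, and they include a minimizer of each nonempty set on the right side of (3). The invariant follows by downward induction on $t$.

### 4.2 Complexity

The following estimate avoids losing a factor $r$ when we sum over all the changes of a box.

**Lemma 4.1** *Consider a strictly decreasing sequence of nonempty $r$-dimensional boxes whose side lengths are multiples of $g$ and at most $d$. Let $J$ be a set of one or two coordinates, and let $P_J$ be the product of the side lengths outside $J$. The sum of $P_J$ over the sequence is at most $4d^{r-|J|+1}/g$.*

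**Proof:** Each term is at most $P=d^{r-|J|}$, and the terms never increase. The first box contributes at most $P\le Pd/g$. At most $2d/g$ steps shrink a side in $J$, and they contribute at most $2Pd/g$. Every other step multiplies $P_J$ by at most $1-g/d$. These other steps contribute at most $P\sum_{p\ge1}(1-g/d)^p\le Pd/g$. □

**Proposition 4.2** *The minimum of a cost function of arity $r\ge2$ can be maintained under any sequence of bound deletions in total time $O(r^2d^r\gamma)$, using $O(rs)$ bits and $O(r)$ temporary words.*

**Proof:** Regarding space, a level $t<T$ keeps one cell and at most $2r$ interval structures, which take $O(rq\ell_t)$ bits. We have $\sum_t\ell_t\le2\ell$. The table has at most $2^{r\ell_T}\le q$ entries of $r\ell$ bits. Packed into consecutive bit fields, these data take $O(rq\ell)=O(rs)$ bits. The intervals $I_i^t$ are computed from the bounds when needed. The levels are processed one after the other and share their temporary words.

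Regarding time, the minimum over a box of $V$ tuples is found in time $O(V+r)$, by cycling through the coordinates that have more than one value. A second pass locates a minimizer. We bound four kinds of work.

*The table.* Since $g_T\ge\sqrt d$, each side has at most $\sqrt d$ blocks at level $T$. The table is built in time $O(rd^r)$. It is consulted at most $1+r\sqrt d$ times, each in time $O(rd^{r/2})$. The total is $O(r^2d^r)$.

*Reads by the interval structures of a level $t<T$.* There are at most $1+rd/g_{t+1}$ phases. The sequences of one phase have total length at most $2rg_{t+1}/g_t$. By Corollary 3.2 and (2), there are $O(r^2(d/g_t)\Lambda(\ell_t))$ reads over all phases. A slab has at most $g_td^{r-1}$ tuples, so these reads make $O(r^2d^r\Lambda(\ell_t))$ evaluations.

*Enumerations by Algorithm 2 at a level $t<T$.* Let $P_J$ refer to the box $B^t$. Each update enumerates at most four slabs for each coordinate $i$, each of size at most $g_tP_{\{i\}}$. By (2), and since $C_{t+1}\subseteq B^t$,
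$$|G_{ij}|\le4g_{t+1}^2P_{\{i,j\}}\le16dg_tP_{\{i,j\}},\qquad |C_{t+1}|\le g_{t+1}^2P_{\{1,2\}}\le4dg_tP_{\{1,2\}}.$$
By Lemma 4.1 with $g=g_t$, each of these $O(r^2)$ sizes sums to $O(d^r)$ over all updates. This gives $O(r^2d^r)$ evaluations.

*Bookkeeping at a level $t<T$.* The interval structures perform $O(r^2d\Lambda(\ell_t))$ reads and changes, with an overhead of $O(\ell+r)$ each. There are $O(rd)$ updates, each with an overhead of $O(r^3)$ to set up the enumerations. Since $\ell+r^2=O(d^{r-1})$, this is within the two previous bounds.

The total time is therefore $O\big(r^2d^r\sum_{t<T}\Lambda(\ell_t)\big)$. For $t<T$ we have $\ell\le2^{t+1}\ell_t$, and so
$$\log s\le\log(q\ell)\le t+\log(2q\ell_t)\le(t+1)\log(2q\ell_t).$$
Since $\Lambda(z)\le2+2z/\log(2qz)$, it follows that
$$\sum_{t<T}\Lambda(\ell_t)\le2T+\frac{2\ell}{\log s}\sum_{t\ge0}\frac{t+1}{2^t}=O(T+\lambda).$$

It remains to bound $T$. We always have $T\le1+\log\ell$, because $\ell_t=0$ once $2^t>\ell$. If $s<\ell^2$, then $\lambda=\Omega(\ell/\log\ell)$, and hence $T=O(\lambda)$. If $s\ge\ell^2$, then $q\ge\sqrt s$, so $r\ell_t\le\log q$ holds as soon as $2^t\ge2r\ell/\log s$. This gives $T\le\lceil\log(4r\lambda)\rceil=O(\lambda+\log r)$. In all cases $T=O(\gamma)$. □

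## 5. Enforcing and Maintaining BAC^∅

We now implement the procedure of Lemma 2.2. For each function $w_S$ we store $m_S(B)$ and its $2|S|$ *face minima*, that is, the values $m_S(B[j\leftarrow u])$ for $x_j\in S$ and $u$ a bound of $x_j$. Each non-unary function has its own copy of the structure of Section 4.

We also store $\mathrm{LB}(B)$ and a max-heap of the $2n$ bounds with keys $\sigma(i,v)$. The heap avoids examining every variable whenever $\mathrm{LB}(B)$ increases. If $k=\infty$, we represent $\infty$ by $(e+1)2^\omega$, which exceeds every sum of $e+1$ finite costs. All stored sums fit in $O(1)$ words.

To enforce BAC$^\varnothing$, we initialize these data and call Propagate() of Algorithm 3. To serve a request, we call Delete() and then Propagate().

---
**Algorithm 3:** Restoring BAC$^\varnothing$.
```
Procedure Delete(x_i, v)
  remove v from D(x_i); if D(x_i) is empty then fail
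  foreach w_S with x_i in S do
      update m_S(B), by Algorithm 2 if |S| > 1, else by enumeration
      recompute the face minima of w_S by enumeration
      adjust LB(B) and the keys of the 2|S| bounds in S

Procedure Propagate()
  loop
      if LB(B) >= k then fail
      (x_i, v) <- a bound with the largest key
      if LB(B) + sigma(i, v) < k then return
      Delete(x_i, v)
```
---

**Theorem 5.1 (Time and space complexity)** *Consider WCNs with interval domains, maximum arity $r\ge2$ and unit-time evaluations. For every $s\ge\lceil\log d\rceil$, BAC$^\varnothing$ can be enforced and maintained deterministically in total time*
$$O(er^2d^r\gamma+er^2d\log n),$$
*with $O(er^2d^r\gamma)$ evaluations, using $O(n+er)$ words and $O(ers)$ further bits. In particular, $O(n+er)$ words suffice for total time*
$$O\left(er^2d^r\,\frac{\log d}{\log\log d}+er^2d\log n\right).$$

**Proof:** A deletion in $D(x_i)$ changes only the minima and face minima of the functions that involve $x_i$. So Delete() keeps all the stored data exact. If the bound with the largest key passes the test, then every bound passes it. Correctness follows from Lemma 2.2.

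Regarding time, fix a function $w_S$. It is involved in at most $rd$ deletions, counting both requests and propagation. Maintaining $m_S(B)$ takes time $O(r^2d^r\gamma)$ by Proposition 4.2, or $O(d^2)$ if $w_S$ is unary. By Lemma 4.1 with $g=1$, recomputing the face minima takes $O(rd^r)$ evaluations in total. Setting up these enumerations takes time $O(r^3d)=O(r^2d^r)$.

Each deletion changes the contribution of $w_S$ to at most $2r$ keys. Each of these keys is adjusted by the difference between the new and old contributions, in time $O(\log n)$. Summing over the $e$ functions gives the time bound.

Regarding space, the bounds, minima, sums and heap take $O(n+er)$ words, and the structures of Section 4 take $O(ers)$ bits. For $s=\ell\le\omega$, these bits fit in $O(er)$ words, and $\gamma=O(\log d/\log\log d)$. □

## 6. A Matching Lower Bound for Maintaining BAC^∅

We call an algorithm a *black-box algorithm with $M$ bits* if it learns about the cost functions only by evaluating them, and keeps at most $M\ge1$ bits from one request to the next. Anything it remembers about its past reports is counted in these bits. It may know the current domains and the whole sequence of requests for free. It may also use a read-only random tape, and unlimited computation and memory while serving a request.

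**Theorem 6.1 (Lower bound)** *There is an absolute constant $c>0$ with the following property. Let $e\ge1$, $r\ge2$, $d\ge4$, and $k\ge2ed$ (possibly infinite). Consider the WCNs with $e$ cost functions of arity $r$ on disjoint scopes, domains $[0,d)$, and costs in $[0,2d)$.*

*Suppose that a black-box algorithm with $M$ bits maintains BAC$^\varnothing$ on these WCNs, and that on each input all its reports are correct with probability at least $2/3$. Then, for some WCN and some sequence of requests, its expected number of evaluations is at least*
$$c\,ed^r\left(1+\frac{\log d}{\log(M/e+\log d)}\right).$$

The idea is that a cheap tuple may become the minimum long before the moving bound reaches it. The algorithm must find it by then, but cannot remember many such tuples if it finds them much too early. By hiding cheap tuples at many scales, we force it to search the function once per scale.

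### 6.1 The Networks and the Requests

Call the functions $f_1,\dots,f_e$, and let $w_\varnothing=0$. Write a tuple of $f_i$ as $(x,y)$, where the *row* $x$ is the value of the first variable, and $y$ takes $N=d^{r-1}$ values. Every total cost is below $k$, so propagation deletes nothing.

Round 0 is the initial enforcement. For $p=1,\dots,d-1$, round $p$ deletes row $p-1$ from $f_1,\dots,f_e$ in turn. Let
$$\mu_i(p)=\min\{f_i(x,y):x\ge p\}.$$
The differences between consecutive correct reports are the numbers $\mu_i(p)-\mu_i(p-1)$.

The following notation is local to this section:
$$h=\lceil M/e\rceil,\quad A=2^{20}\ell,\quad K=2Ah,\quad L=\lfloor\log_Kd\rfloor,\quad g_j=K^j,\quad R_j=Ag_j .$$
For each *scale* $j\in[0,L)$, a *$j$-window* is an interval $[ag_{j+1},(a+1)g_{j+1})\subseteq[0,d)$ with $a$ an integer. There are at least $d/(2g_{j+1})$ of them. Each $j$-window is divided into $h$ *segments* of $2R_j$ rows.

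For each function, scale and segment, choose independently and uniformly a tuple whose row is in the second half of the segment. We call it a *$j$-marker*. Define
$$f_i(x,y)=\begin{cases}d+x-g_j-1&\text{if $j$ is the largest scale at which $(x,y)$ is a marker of $f_i$,}\\ d+x&\text{if $(x,y)$ is not a marker of $f_i$.}\end{cases}$$
These costs lie in $[0,2d)$.

The *shadow* of a $j$-marker in row $x$ is the interval $[x-g_j,x]$. It lies inside the marker's segment and misses the first row of that segment. A $j$-marker in a row $x\ge p$ satisfies $d+x-g_j-1<d+p$ exactly when its shadow contains $p$. Hence
$$\mu_i(p)=\min\Big(\{d+p\}\cup\{d+x-g_j-1:\text{ a $j$-marker of $f_i$ in row $x$ has $p$ in its shadow}\}\Big).\tag{4}$$

A $j$-marker in row $x$ is *masked* if $x-g_j$ lies in the shadow of a marker of the same function at another scale. A given row lies in a shadow of scale $j'$ with probability at most $(g_{j'}+1)/R_{j'}\le2/A$. The scales are independent and $L\le\ell$, so
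$$\Pr[\text{a given marker is masked}]\le2L/A\le2^{-19}.\tag{5}$$

### 6.2 Counting Evaluations

Let $W$ be a $j$-window. An evaluation in row $x$ during round $p$ is *early for $W$* if $p\in W$, $x\in W$ and $x-p\ge g_j$.

**Lemma 6.2** *Under the hypotheses of Theorem 6.1, the expected number of evaluations that are early for $W$ is at least $2^{-22}e\,g_{j+1}N$. The expectation is over the markers and the random tape.*

**Proof:** Call the $H=eh\ge M$ markers of scale $j$ in $W$ the *targets*. Each target is uniform over $U=R_jN$ tuples. Put $Q=2^{-20}HU$, which is an integer.

Fix the random tape and all the other markers. A placement of the targets is *cheap* if all reports are correct, at most $H/2$ targets are masked, and at most $Q$ evaluations are early for $W$. We bound the number of cheap placements by encoding them.

*Encoding.* An unmasked target is *found* if some early evaluation is made on it, and is *missed* otherwise. The code consists of:

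1. the memory of the algorithm just before the first round $p_0$ of $W$;
2. the type of each target (masked, found or missed);
3. the tuple of each masked target;
4. the set of ranks, in the sequence of early evaluations, of the first early evaluation on each found target;
5. the component $y$ of each missed target.

*Decoding.* The decoder simulates the rounds $p\in W$ from the given memory. It maintains the following invariant. During round $p$, it knows every masked target, every target already hit by an early evaluation, and every target whose row $x$ satisfies $x-g_j<p$. The invariant holds at the start of round $p_0$, by item 3 and because the shadows of the targets begin after $p_0$.

To answer an evaluation, the decoder only needs to know whether the tuple is a target. There are three cases.

- If the row is outside $W$, the tuple is not a target.
- If the row $x$ is in $W$ and the evaluation is not early, then $x-g_j<p$. All targets in that row are known.
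- If the evaluation is early, the tuple is a target iff it is a known target or the rank of the evaluation appears in item 4. In the second case the decoder learns this target.

To pass to round $p+1$, the decoder must know the targets with $x-g_j=p$. The masked ones are given. A found one has already been hit, since no evaluation on it is early after round $p$.

For the missed ones, the decoder uses the reports. By (4), $\mu_i(p_0)$ does not depend on the targets. The differences between the simulated reports therefore give $\mu_i(p)$ at the end of each round $p$. Let $\mu_i^0(p)$ be the value of (4) without the targets, which the decoder can compute.

Consider a missed target of $f_i$, in row $x$. In its segment, $\mu_i(p)=\mu_i^0(p)$ for $p<x-g_j$. At $p=x-g_j$, since the target is not masked, we have $\mu_i^0(p)=d+p$ and $\mu_i(p)=d+p-1$. So the first disagreement in the segment reveals $x$ at the end of round $x-g_j$, and item 5 gives $y$.

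The invariant is thus preserved, and all targets are known at the end of $W$. Distinct cheap placements therefore have distinct codes.

*Counting.* Fix the types, with $a$ masked, $t$ found and $u$ missed targets, so that $t+u\ge H/2$. We have $N\le2^{-20}U$ and
$$\binom Qt\le(2^{-20}U)^t\,\frac{H^t}{t!}\le(2^{-20}U)^t\,3^H .$$
The number of codes with these types is at most
$$2^M\,U^a\binom Qt N^u\le2^H\,3^H\,2^{-20(t+u)}\,U^H\le(6/1024)^H\,U^H.$$
There are at most $3^H$ choices of types. The fraction of the $U^H$ placements that are cheap is therefore at most $(18/1024)^H<1/50$.

Now average over the data that were fixed. By (5) and Markov's inequality, more than $H/2$ targets are masked with probability at most $2^{-18}$. So more than $Q$ evaluations are early with probability at least $2/3-1/50-2^{-18}>1/2$. Since $g_{j+1}=2hR_j$, we have $Q/2=2^{-22}e\,g_{j+1}N$. □

We can now prove the lower bound.

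**Proof of Theorem 6.1:** An evaluation that is early for a $j$-window satisfies $g_j\le x-p<g_{j+1}$. Thus $x-p$ determines $j$, and $p$ then determines the window. No evaluation is early for two windows. Summing Lemma 6.2 over all windows of all scales gives an expectation of at least $2^{-23}L\,ed^r$. Some fixed WCN attains this bound.

A bound of $ed^r/3$ also holds, already for the initial enforcement. Take the WCN in which every tuple costs 1. If the expected number of evaluations is less than $ed^r/3$, some tuple is evaluated with probability less than $1/3$. Change its cost to 0. The correct first report becomes $e-1$, but the algorithm still reports $e$ with probability greater than $1/3$, a contradiction.

Finally, $\max\{1,L\}\ge(1+\log_Kd)/3$ and $\log K=O(\log(M/e+\log d))$. □

From Theorems 5.1 and 6.1, we obtain the trade-off.

**Corollary 6.3** *Fix $r\ge2$ and a sufficiently large constant $C$. Let $s\ge\omega$, and assume that a word can hold costs up to $2ed$. For black-box algorithms with $Ces$ bits, deterministic or randomized with error probability at most $1/3$, the optimal worst-case (expected) number of evaluations for maintaining BAC$^\varnothing$ is*
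$$\Theta\left(ed^r\left(1+\frac{\log d}{\log s}\right)\right).$$
*When $\log n\le d^{r-1}$, the running time of Algorithm 3 is within this bound too.*

**Proof:** Since $n\le er$ and $\omega\le s$, Theorem 5.1 uses $O(es)$ bits, and $\gamma=O(\lambda)$. For the lower bound, apply Theorem 6.1 with $M=Ces$, and note that $\log(Cs+\log d)=O(\log s)$. □

In this setting, with $O(n+er)$ words of $\Theta(\log d)$ bits, the optimal number of evaluations is $\Theta(ed^r\log d/\log\log d)$. Reaching $O(ed^r)$, the bound known for BAC alone, is possible exactly when $s=d^{\Omega(1)}$.

## 7. Other Related Works

Zytnicki et al. (2009) accelerate BAC$^\varnothing$ when the semantics of a cost function make its minimum easy to find. Lee and Leung (2012) compute minima by network flows for several global cost functions. They also study strong $\varnothing$-inverse consistency, which is incomparable with BAC$^\varnothing$. These approaches reduce the cost of each minimization, whereas we share work between successive minimizations. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) show that computing a bounds propagation fixpoint is NP-complete even for binary linear constraints. A general algorithm polynomial in $\log d$ is therefore not expected.

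The one-dimensional problem of Section 3 is close to several problems on read-only arrays. Beame, Clifford, and Machmouchi (2013) compute sliding-window extrema in time $O(m\log m)$ with $O(\log m)$ bits. Asano and Kirkpatrick (2013) find all nearest larger neighbors in time $O(m\log_bm)$ with $\Theta(b)$ words, and prove a lower bound for pointer machines.

Recomputation on a $b$-ary hierarchy of blocks is used by Chan and Chen (2007), and in the compressed stack of Barba, Korman, Langerman, Sadakane, and Silveira (2015). The latter already runs stack algorithms, such as the computation of records, in linear time with $m^\varepsilon$ words. Keeping only a few bits of the position of a minimum, and recovering the rest by a scan, is an idea from the priority queues of Pagter and Rauhe (1998) and of Asano, Elmasry, and Katajainen (2013).

We use both of these ideas. What we add is the encoding of live children by runs, with repeated scans charged to dead children, and the reduction from boxes to intervals in Section 4.

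Our lower bound also builds on known methods. Bounding what a small memory carries into a period of the computation goes back to Borodin and Cook (1982). Encoding an input by simulating the algorithm follows Gennaro and Trevisan (2000). Adding disjoint charges over many time scales is in the spirit of Pătraşcu and Demaine (2006). A related dynamic model, with limited memory and read access to the input, is studied for graph connectivity by Aryanfard, Henzinger, Kuszmaul, Nogler, and Vassilevska Williams (2026).

## 8. Conclusions and Future Work

For arbitrary cost functions and in $O(n+er)$ words, the factor $d$ that separated the leading terms for BAC$^\varnothing$ and BAC can be reduced to $\log d/\log\log d$. When the closure must be maintained, the arity is fixed and the cost functions are black boxes, Corollary 6.3 gives the optimal number of evaluations as a function of the memory.

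The proof of Theorem 6.1 uses the intermediate reports. For a single enforcement we only prove a lower bound of $\Omega(ed^r)$. At fixed arity, Theorem 5.1 attains this number of evaluations with $s=d^{\Omega(1)}$. Whether it can be attained in $O(n+er)$ words of logarithmic size remains open.

Our bounds are amortized along one branch and do not account for backtracking. We have not evaluated the algorithms experimentally.

## References

Aryanfard, B., Henzinger, M., Kuszmaul, J., Nogler, J., & Vassilevska Williams, V. (2026). Connectivity in a new bounded-space dynamic model. arXiv:2611.08351.

Asano, T., Elmasry, A., & Katajainen, J. (2013). Priority queues and sorting for read-only data. In *Proc. of TAMC'13*, pp. 32–41.

Asano, T., & Kirkpatrick, D. (2013). Time-space tradeoffs for all-nearest-larger-neighbors problems. In *Proc. of WADS'13*.

Barba, L., Korman, M., Langerman, S., Sadakane, K., & Silveira, R. I. (2015). Space-time trade-offs for stack-based algorithms. *Algorithmica*, *72*(4). arXiv:1208.3663.

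Beame, P., Clifford, R., & Machmouchi, W. (2013). Element distinctness, frequency moments, and sliding windows. In *Proc. of FOCS'13*.

Bordeaux, L., Katsirelos, G., Narodytska, N., & Vardi, M. Y. (2011). The complexity of integer bound propagation. *Journal of Artificial Intelligence Research*, *40*. arXiv:1401.3887.

Borodin, A., & Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, *11*(2).

Chan, T. M., & Chen, E. Y. (2007). Multi-pass geometric algorithms. *Discrete & Computational Geometry*, *37*(1).

Cooper, M. C., de Givry, S., Sanchez, M., Schiex, T., Zytnicki, M., & Werner, T. (2010). Soft arc consistency revisited. *Artificial Intelligence*, *174*.

Gennaro, R., & Trevisan, L. (2000). Lower bounds on the efficiency of generic cryptographic constructions. In *Proc. of FOCS'00*.

Larrosa, J., & Schiex, T. (2004). Solving weighted CSP by maintaining arc consistency. *Artificial Intelligence*, *159*(1–2).

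Lee, J. H. M., & Leung, K. L. (2012). Consistency techniques for flow-based projection-safe global cost functions in weighted constraint satisfaction. *Journal of Artificial Intelligence Research*, *43*. arXiv:1401.4605.

Pagter, J., & Rauhe, T. (1998). Optimal time-space trade-offs for sorting. In *Proc. of FOCS'98*.

Pătraşcu, M., & Demaine, E. D. (2006). Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, *35*(4).

Zytnicki, M., Gaspin, C., de Givry, S., & Schiex, T. (2009). Bounds arc consistency for weighted CSPs. *Journal of Artificial Intelligence Research*, *35*. arXiv:1401.3481.
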